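\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,fullpage,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\An}{\mathbf{An}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\LEARN}{\texttt{LEARN}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bPi}{\bm{\Pi}}
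\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\title{A Sharp Threshold for Learning Parameter-Bounded Bayes Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Finding a smallest Bayes net for a marginal of another Bayes net is $\NP$-hard (Chickering et al., JMLR 2004).
Bhattacharyya et al.\ (AAAI 2025) showed that it stays hard under the promise that $p$ parameters suffice, gave an exponential-time learner, and conjectured that finding a net with $\alpha p$ parameters is hard for some $\alpha>1$.
For alphabets of size $q$, we prove this conjecture for every $\alpha<q/(q-1)$, even when the tables are uniformly random.
We then show that, for typical tables, hardness ends exactly at $q/(q-1)$, which is $2$ for Boolean variables.
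For any hidden structure and almost all tables, $O(n^4)$ independence queries achieve this factor and also find the minimum in-degree.
For smoothed tables and hidden components of bounded size, the factor is achieved in polynomial time from samples, up to any inverse-polynomial error in TV distance.
The last result comes from a general learning theorem that needs no faithfulness assumption.
It also shows that every Bayes net of bounded in-degree, with arbitrary tables, becomes properly learnable in polynomial time once each variable is given a small random failure rate.
\end{abstract}

\section{Introduction}

A Bayes net \cite{Pearl} describes a distribution by a directed acyclic graph (DAG) and one conditional probability table per node.
The free entries of the tables are its \emph{parameters}.
When some variables are hidden, the number of parameters needed for the remaining ones depends on the order in which they are modeled.
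Consider the Boolean variables $X_1,\dots,X_5$ of Figure~\ref{fig:example}, where consecutive variables share a hidden parent.
For generic tables, the order $X_1,\dots,X_5$ forces a complete DAG with $31$ parameters.
Placing $X_3$ last gives
\[
\bbP(x_1)\cdot\bbP(x_2\mid x_1)\cdot\bbP(x_5)\cdot\bbP(x_4\mid x_5)\cdot\bbP(x_3\mid x_1,x_2,x_4,x_5),
\]
which has $22$.
On longer chains, the ratio between the two counts tends to $2$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={draw,circle,inner sep=2pt},>=stealth]
\foreach \i in {1,...,5} \node (x\i) at (1.3*\i,0) {$X_\i$};
\foreach \i/\j in {1/2,2/3,3/4,4/5} {
  \node[dashed,minimum size=14pt] (h\i) at (1.3*\i+0.65,1.2) {};
  \draw[->,thick] (h\i)--(x\i);
  \draw[->,thick] (h\i)--(x\j);
}
\foreach \i in {1,...,5} \node (y\i) at (7.3+1.3*\i,0) {$X_\i$};
\foreach \i/\j in {1/2,2/3,5/4,4/3} \draw[->,thick] (y\i)--(y\j);
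\draw[->,thick] (y1) to[bend left=50] (y3);
\draw[->,thick] (y5) to[bend right=50] (y3);
\end{tikzpicture}
\caption{\emph{Left:} A DAG with four hidden variables. \emph{Right:} A net with $22$ parameters for its marginal.}
\label{fig:example}
\end{figure}

Chickering, Heckerman, and Meek \cite{CHM} proved that minimizing the number of parameters for such a marginal is $\NP$-hard, even with an independence oracle.
Their instances are \emph{faithful}: every conditional independence in them is implied by the DAG that includes the hidden variables.
Almost all tables have this property \cite{Meek}.
Bhattacharyya, Choo, Gayen, and Myrisiotis \cite{BCGM} extended the hardness to the search problem in which a net with $p$ parameters is promised to exist.
Building on \cite{BCD}, they also showed that $\widetilde O(p/\eps^2)$ samples suffice to learn such a net to total variation (TV) distance $\eps$, using exponential time.
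They conjectured that the search problem remains hard when the output may be larger by a constant factor.
This leads to the question that we study:
\begin{quote}
How many extra parameters must a learner be allowed before it can run in polynomial time?
\end{quote}

\subsection{Our Contributions}

Throughout, $\cH$ is a DAG on $n$ observed variables $\bX$ and some hidden variables, each of which has an observed descendant.
Observed variables take values in an alphabet $\Sigma$ of size $q\ge2$.
A \emph{marginal of $\cH$} is the law $\bbP$ of $\bX$ in some Bayes net over $\cH$.
We write $p^*(\cH)$ for the least number of parameters of a Bayes net on $\bX$ that represents a faithful marginal of $\cH$.
This number depends only on $\cH$ and $q$.

Join each hidden node to its children, and call the resulting connected pieces \emph{components}.
We say that $\cH$ is \emph{$r$-local} if every component, together with its parents, has at most $r$ nodes.
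It has \emph{width} at most $d$ if every component, together with its parents, has at most $d+1$ observed nodes.
Without hidden variables, the width is the maximum in-degree.

\begin{definition}[The $\alpha$-\LEARN\ problem]
The input is a number $p$ and access to a distribution $\bbP$ that some Bayes net with at most $p$ parameters is promised to represent.
The task is to find a DAG with at most $\alpha p$ parameters with respect to which $\bbP$ is Markov.
\end{definition}

\paragraph{Contribution 1.}
We prove the conjecture of \cite{BCGM}, with instances that need no tuning of the tables.

\begin{theorem}[Hardness below the threshold]
\label{thm:hard}
Fix $q\ge2$ and $1\le\alpha<q/(q-1)$.
There is a constant $r$ such that the following hold for $r$-local DAGs $\cH$ with $p^*(\cH)\le p=O(n)$, even if $\cH$ is part of the input.
\begin{enumerate}
\item[(a)] $\alpha$-\LEARN\ is $\NP$-hard for faithful marginals of $\cH$, given an independence oracle.
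\item[(b)] Let all tables be independent and uniformly random.
Unless $\NP\subseteq\mathsf{BPP}$, no $\poly(n,1/\eps)$-time algorithm with sample access to $\bbP$ outputs, with probability $2/3$, either a solution to $\alpha$-\LEARN\ or a Bayes net $\bbQ$ with at most $\alpha p$ parameters and $\tv(\bbP,\bbQ)\le\eps$.
\end{enumerate}
\end{theorem}

\paragraph{Contribution 2.}
We match this bound in the oracle model of \cite{CHM,BCGM}, with no restriction on $\cH$.
A \emph{family} of a DAG is a node together with its parents.

\begin{theorem}[Reaching the threshold with an oracle]
\label{thm:oracle}
Let $\bbP$ be a faithful marginal of an unknown DAG $\cH$.
A deterministic polynomial-time algorithm makes $O(n^4)$ independence queries and finds a DAG $\cG$ with fewer than $\frac q{q-1}\,p^*(\cH)$ parameters with respect to which $\bbP$ is Markov.
Moreover, each family of $\cG$ lies inside a family of every Bayes net that represents $\bbP$.\footnote{The theorem also holds when alphabet sizes vary, as in \cite{CHM}, with $q$ the smallest size. Use the weight $\prod_{U\in\bA}(|\Sigma_U|-1)$ in the proof of Lemma~\ref{lem:count}.}
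\end{theorem}

In particular, among all nets that represent $\bbP$, the output has the smallest maximum in-degree and the smallest moral graph.

\paragraph{Contribution 3.}
We reach the same threshold from samples.
Call the tables \emph{$\sigma$-smoothed} if they are independent and each has density at most $1/\sigma$ with respect to the uniform distribution on tables of its shape.
This covers small random perturbations of adversarial tables.

\begin{theorem}[Reaching the threshold with samples]
\label{thm:smooth}
Fix $q$ and $r$.
Let $\cH$ be an unknown $r$-local DAG with all variables over $\Sigma$, and let $\bbP$ be its marginal under $\sigma$-smoothed tables.
An algorithm with sample access to $\bbP$ runs in time $\poly(n,1/\eps,1/\sigma,1/\delta)$ and, with probability at least $1-\delta$ over the tables and the samples, outputs a Bayes net $\bbQ$ with fewer than $\frac q{q-1}\,p^*(\cH)$ parameters and $\tv(\bbP,\bbQ)\le\eps$.
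\end{theorem}

If the goal is only to preserve the in-degree, one random number per variable is enough.
Say that $V$ \emph{fails at rate $\eta_V$} if its table $\theta_V$ is replaced by $(1-\eta_V)\theta_V+\eta_V\mu_V$, where $\mu_V$ is any fixed distribution on $\Sigma$ that ignores the parents.

\begin{theorem}[Arbitrary tables with random failure rates]
\label{thm:fail}
Take any Bayes net over an unknown DAG of width at most $d$, where $d\ge1$.
Let the observed variables fail at independent random rates, each with density at most $1/\sigma$ on $[0,1]$, and let $\bbP$ be the resulting marginal.
An algorithm with sample access to $\bbP$ runs in time
\[
\left(\frac{nq}{\sigma\delta}\right)^{O(d^2)}\poly(1/\eps)
\]
and, with probability at least $1-\delta$ over the rates and the samples, outputs a Bayes net $\bbQ$ of in-degree at most $d$ with $\tv(\bbP,\bbQ)\le\eps$.
\end{theorem}

The rates are drawn once and are not revealed. They may, for example, be uniform on $[0,n^{-10}]$.
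The number of hidden variables, their alphabets, and the out-degrees are unrestricted.
Failures do not restore faithfulness: a parity of uniform bits becomes a noisy parity, and weak edges stay weak.
Some growth of the exponent with $d$ is expected, since the problem includes learning $d$-sparse noisy parities.
Under the promise $p^*(\cH)\le p$ we may take $d=\lfloor\log_q\frac p{q-1}\rfloor$, which gives at most $np$ parameters in quasi-polynomial time.

Our threshold concerns generic and smoothed tables.
We make no claim about $\alpha$-\LEARN\ with $\alpha\ge q/(q-1)$ on the exceptional ones.

\subsection{Paper Outline}

Section~\ref{sec:prelim} collects definitions and tools, and Section~\ref{sec:overview} explains the main ideas.
Theorems~\ref{thm:hard} and~\ref{thm:oracle} are proved in Sections~\ref{sec:hard} and~\ref{sec:oracle}.
Section~\ref{sec:samples} proves Theorems~\ref{thm:smooth} and~\ref{thm:fail}, and Section~\ref{sec:conclusion} states an open problem.

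\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Sets of variables are in boldface and their values are in lower case.
Entropy $\Ent$ and mutual information $\MI$ use natural logarithms.
A DAG $\cG$ on $\bX$ has $\size(\cG)=(q-1)\sum_Vq^{|\Pa_\cG(V)|}$ parameters.
Parents $\Pa$ and ancestors $\An$ without a subscript refer to $\cH$, and every node is its own ancestor.
We fix a topological order $\prec$ of $\cH$, and write $\bB_{\prec Y}$ and $\bB_{\preceq Y}$ for the corresponding initial parts of a set $\bB$.
The parameters $\eps$ and $\delta$ lie in $(0,1)$.

\subsection{Graph-Theoretical Notions}

The \emph{moral graph} of a DAG is obtained by making every family an undirected clique.
We use two standard facts from \cite{LDLL}.
First, disjoint sets $\bA$ and $\bB$ are d-separated given $\bZ$ exactly when $\bZ$ separates them in the moral graph of the DAG induced on $\An(\bA\cup\bB\cup\bZ)$.
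Second, $\bbP$ is Markov with respect to $\cG$ exactly when, in a topological order of $\cG$, each variable is independent of its predecessors given its parents.
Recall also that two sets are d-separated exactly when all pairs of their members are.

An \emph{independence oracle} reports whether $U$ and $V$ are independent given $\bZ$, for distinct $U,V\in\bX$ and $\bZ\subseteq\bX\setminus\{U,V\}$.
A marginal of $\cH$ is \emph{faithful} if this happens only when $U$ and $V$ are d-separated in $\cH$ given $\bZ$.

The next definition and lemma restate the theory of c-components, or districts \cite{TP,Richardson}, in the form we need.

\begin{definition}[Components and scopes]
Let $\bS\subseteq\bX$.
In the DAG induced on $\An(\bS)$, keep only the arcs whose tails are outside $\bS$.
The weakly connected components of the result are the \emph{$\bS$-components}.
The \emph{$\bS$-scope} of such a component $\bC$ is $\bS\cap(\bC\cup\Pa(\bC))$.
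For $V\in\bS$, let $\bN_{\bS}[V]$ be the union of the $\bS$-scopes containing $V$, and let $\bN_{\bS}(V)=\bN_{\bS}[V]\setminus\{V\}$.
\end{definition}

\begin{lemma}
\label{lem:scopes}
Let $V\in\bS\subseteq\bX$.
\begin{enumerate}
\item[(i)] A node $U\in\bS\setminus\{V\}$ is d-connected to $V$ given $\bS\setminus\{U,V\}$ if and only if $U\in\bN_{\bS}(V)$.
\item[(ii)] A set $\bB\subseteq\bS\setminus\{V\}$ d-separates $V$ from the rest of $\bS$ if and only if $\bB\supseteq\bN_{\bS}(V)$.
\item[(iii)] If $\bF$ is an $\bS$-scope and $\bF\subseteq\bZ\subseteq\bS$, then $\bF$ is a $\bZ$-scope.
\item[(iv)] If $V$ has no proper descendant in $\bS$, then $V$ lies in exactly one $\bS$-scope.
\item[(v)] Every $(\bS\setminus\{V\})$-scope is contained in $\bN_{\bS}[V]$ or in an $\bS$-scope.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that $U\in\bN_{\bS}(V)$ exactly when the moral graph on $\An(\bS)$ has a path from $U$ to $V$ with no interior node in $\bS$.
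Consider the family of a node $Y$.
Its members outside $\bS$ lie in the component of $Y$, and its members in $\bS$ lie in the scope of that component.
Each edge of a path as above lies in a family, and consecutive families share a node outside $\bS$.
So they all belong to nodes of one component, whose scope contains $U$ and $V$.
Conversely, the families of the two ends of a kept arc share its tail, which is outside $\bS$.
Following kept arcs through a component therefore joins any two members of its scope by such a path.
This proves the claim, and (i) and (ii) follow.

For (iii), let $\bC$ be a component with scope $\bF$.
Each node of $\bC$ has a directed path to $\bS$, which stays in $\bC$ up to and including its first node in $\bS$.
Hence $\bC\subseteq\An(\bF)\subseteq\An(\bZ)\subseteq\An(\bS)$.
Every arc touching $\bC$ has its tail in $\bC\cup\Pa(\bC)$, and on this set membership in $\bS$ and in $\bZ$ agree.
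So $\bC$ is a $\bZ$-component with the same scope.

In (iv), $V$ has no child in $\An(\bS)$, so it lies only in the scope of its own component.
For (v), deleting $V$ from $\bS$ cannot enlarge $\An(\bS)$, and every newly kept arc leaves $V$.
These arcs can merge only components whose scopes contain $V$.
\end{proof}

An \emph{elimination order} $\pi$ removes the nodes of $\bX$ one at a time.
Let $\bS_V$ be the set present just before $V$ is removed, and let $\cG_\pi$ be the DAG in which $V$ has parents $\bN_{\bS_V}(V)$.
Lemma~\ref{lem:scopes}(ii) gives the following.

\begin{lemma}
\label{lem:order}
Every marginal of $\cH$ is Markov with respect to every $\cG_\pi$.
If a faithful marginal is Markov with respect to $\cG$, and $\pi$ is a reversed topological order of $\cG$, then $\cG_\pi$ is a subgraph of $\cG$.
Hence $p^*(\cH)=\min_\pi\size(\cG_\pi)$.
\end{lemma}

\subsection{Some Results of Interest}

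We use three published results.
The degree bound in the first is stated in \cite[Theorem 5 and the text after it]{GL}.

\begin{theorem}[\cite{DGKR,GL}]
\label{thm:cover}
For every $\beta\in(0,1/2)$ there are $k$ and $b$ for which the following is $\NP$-hard.
Given a $k$-uniform hypergraph with $N$ vertices and maximum degree at most $b$, decide whether it has a vertex cover of size at most $\beta N$, or all its vertex covers have size at least $(1-\beta)N$.
\end{theorem}

\begin{theorem}[\cite{Meek}]
\label{thm:meek}
For every DAG and all finite alphabets of size at least two, Lebesgue-almost every choice of tables gives a distribution that is faithful to the DAG.
\end{theorem}

\begin{theorem}[Remez inequality; \cite{BG}]
\label{thm:remez}
Let $f$ be a nonzero polynomial of degree at most $m$, and let $x$ be uniform in a convex body $T\subseteq\mathbb R^k$.
Then $\Pr[\,|f(x)|\le t\sup_T|f|\,]\le4k\,t^{1/m}$ for all $t>0$.
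\end{theorem}

\subsection{Measuring Dependence With Finite Samples}

For disjoint $\{U\}$, $\bA$, $\bZ\subseteq\bX$, define
\[
D(U;\bA\mid\bZ)=\sum_z\bbP(z)\sum_{u,a}\bigl|\bbP(u,a\mid z)-\bbP(u\mid z)\,\bbP(a\mid z)\bigr|.
\]
This vanishes exactly when $U$ and $\bA$ are independent given $\bZ$.

\begin{lemma}
\label{lem:D}
The following hold.
\begin{enumerate}
\item[(i)] $\MI(U;\bA\mid\bZ)\le\sqrt{q\,D(U;\bA\mid\bZ)}$.
\item[(ii)] Changing the law of $(U,\bA,\bZ)$ by $\zeta$ in $\ell_1$ distance changes $D(U;\bA\mid\bZ)$ by at most $4\zeta$.
\item[(iii)] For each $z$, every $2\times2$ minor of $(\bbP(u,v,z))_{u,v}$ is at most $D(U;V\mid\bZ)$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\int_0^1(1+\log t)^2\,dt=1$, Cauchy--Schwarz gives $|x\log x-y\log y|\le\sqrt{|x-y|}$ on $[0,1]$.
Thus $|\Ent(\mu)-\Ent(\nu)|\le\sqrt{q\|\mu-\nu\|_1}$ for distributions on $\Sigma$.
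Apply this to $\bbP(U\mid z)$ and $\bbP(U\mid a,z)$, and average using Jensen's inequality, to get (i).

For (ii), write $D=\|\bbP_{U\bA\bZ}-\bbP_{U\bZ}\bbP_{\bA\mid\bZ}\|_1$ and let $\bbP'$ be the new law.
Replacing $\bbP_{\bA\mid\bZ}$ changes $D$ by at most
\[
\sum_z\bbP(z)\,\|\bbP_{\bA\mid z}-\bbP'_{\bA\mid z}\|_1
\le\|\bbP_{\bA\bZ}-\bbP'_{\bA\bZ}\|_1+\|\bbP_{\bZ}-\bbP'_{\bZ}\|_1\le2\zeta.
\]
Replacing $\bbP_{U\bA\bZ}$ and $\bbP_{U\bZ}$ then changes it by at most $\zeta$ each.

For (iii), the matrix is within entrywise $\ell_1$ distance $D(U;V\mid\bZ)$ of a matrix of rank at most one, and all entries of both matrices lie in $[0,1]$.
\end{proof}

\subsection{Other Related Work}

The closest algorithms are MARVEL \cite{MARVEL} and its extension to hidden variables, L-MARVEL \cite{LMARVEL}.
Under faithfulness, they recover a Markov equivalence class by repeatedly deleting a variable whose removal preserves the remaining structure.
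We borrow this backward scheme, and condition (T2) in Section~\ref{sec:samples} is a quantitative relative of their removability test.
Recovering the equivalence class can require exponentially many queries \cite{LMARVEL,MZU}, a cost that Theorem~\ref{thm:oracle} avoids.

Chickering and Meek \cite{CM} showed that, in the large-sample limit, greedy equivalence search finds an inclusion-optimal net for a faithful marginal.
That guarantee does not compare its size with the minimum.
The subsets of families that we count also underlie characteristic imsets \cite{SHL} and the parametrizing sets of ancestral graphs \cite{HE}.

Polynomial-time learners in TV distance are known for trees \cite{BGPTV,DP}, and for nets of bounded in-degree with a known tree or chordal skeleton \cite{CYBC,BGJSV}.
Analyses for general graphs commonly assume strong faithfulness, which can fail on a large fraction of the parameter space \cite{URBY}.
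Random perturbations were used to bypass hardness in supervised learning by \cite{KST,CK}.
The latter perturbs one external field per variable of a Markov random field.

\section{Technical Overview}
\label{sec:overview}

\subsection{Where the Threshold Comes From}

A scope of size $s$ must lie inside a family of every net for a faithful marginal, so it costs at least $u=(q-1)q^{s-1}$ parameters.
Removing its nodes one by one costs at most $u(1+1/q+1/q^2+\cdots)=\frac q{q-1}u$, provided that no removal creates a larger scope.
Our oracle algorithm only has to recognize such safe removals, and it can do so by testing pairs inside a Markov blanket.

To save the tail of this series, one must begin with a node that cuts the component in half, like $X_3$ in Figure~\ref{fig:example}.
Our reduction makes each cutting node a parent in other components, which must be dismantled first.
The components that achieve the saving then form an independent set in a given hypergraph.

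\subsection{Learning Without Detecting Every Dependence}

With samples, weak dependencies go unnoticed.
A slightly wrong removal creates new weak dependencies, and errors can grow by a constant factor in each of $n$ rounds.
We avoid this by removing $V$ only if dropping $V$ from a small conditioning set never increases a dependence by more than a factor $K$.
The local Markov statement of a node then degrades only when one of its own parents is removed.
This happens at most $d$ times, so the total degradation is $K^{O(d)}$.
An entropy potential converts these local guarantees into a bound on the TV distance.

It remains to see that some node always passes the test.
Let $W$ be the last remaining node in the true order.
A dependence conditioned on $W$ is bounded below by a quadratic polynomial in the failure rate of $W$.
At rate $1$, conditioning on $W$ has no effect.
So this polynomial is rarely much smaller than the dependence without $W$, however weak that dependence is.

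\section{\texorpdfstring{$\alpha$-\LEARN\ Is $\NP$-Hard Below the Threshold}{Hardness Below the Threshold}}
\label{sec:hard}

Fix a small rational $\beta>0$ and an integer $\ell$ such that
\begin{equation}
\label{eq:gap}
(1-\beta)(1-q^{-\ell})\,\frac q{q-1}>\alpha(1+2\beta).
\end{equation}
Take a hypergraph from Theorem~\ref{thm:cover}.
A \emph{selector} for a vertex $i$ is a set $T$ obtained by choosing one vertex of $e\setminus\{i\}$ for each hyperedge $e\ni i$.
(An isolated vertex has the empty selector.)
Put $g=(kb+1)k^b$, and let $s$ be a constant that is sufficiently large in terms of $q,\beta,\ell,k,b$.

We build $\cH$, with all variables over $\Sigma$, as follows.
\begin{quote}
Each vertex $i$ has two \emph{blocks} $\bL_i,\bR_i$ of observed nodes, and one observed \emph{gate} $G_{i,T}$ per selector $T$.
List its gates in any order.
Add a hidden root whose children are $\bL_i$ and the first gate, a hidden root for each pair of consecutive gates with that pair as its children, and a hidden root whose children are the last gate and $\bR_i$.
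Finally, for each $j\in T$, make $G_{i,T}$ a parent of every node of $\bL_j$.
\end{quote}
All arcs go from hidden roots to observed nodes, or from gates to blocks.
So $\cH$ is acyclic, and each node has $O(1)$ ancestors.

There is one $\bX$-component per vertex $i$.
Its scope $\bF_i$ consists of its two blocks, its own gates, and the gates $G_{j,T}$ with $i\in T$.
It contains at most $g$ gates.
Choose the two block sizes, as equal as possible, so that $|\bF_i|=s$.
Then $\cH$ is $(s+g+1)$-local, and each node lies in at most $b+1$ of the sets $\bF_i$.
Define
\[
u=(q-1)q^{s-1},\qquad
p=\lfloor(1+2\beta)Nu\rfloor,\qquad
\cost(\pi)=(q-1)\sum_{V\in\bX}q^{\min\{|\bN_{\bS_V}(V)|,\,2s\}}.
\]
The truncation at $2s$ is needed for part (b) of the theorem.

\begin{lemma}
\label{lem:yes}
If the hypergraph has a vertex cover of size at most $\beta N$, then $p^*(\cH)\le p$.
\end{lemma}

\begin{proof}
First remove the blocks of all cover vertices.
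Each other vertex $i$ has a selector $T$ inside the cover; remove $G_{i,T}$ and then the blocks of $i$.
Finally remove the remaining gates.
No node has a remaining proper descendant when it is removed.
So components never merge, and each family of $\cG_\pi$ is the current scope of the removed node's own component.

The block nodes of a cover vertex have families of sizes at most $s,s-1,\dots$, and use at most $2u$ parameters in total.
For any other vertex, the chosen gate uses at most $u$ parameters, and its removal separates the two blocks.
Every family not yet counted lies in some $\bF_i$ and misses one of its blocks, so it has size at most $(s+g+1)/2$.
For large $s$,
\[
\size(\cG_\pi)\le(1+\beta)Nu+Ns\,q^{(s+g+1)/2}\le(1+2\beta)Nu.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:no}
If every vertex cover has size at least $(1-\beta)N$, then $\cost(\pi)>\alpha p$ for every $\pi$.
\end{lemma}

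\begin{proof}
Call $i$ \emph{intact} as long as all its own gates remain and fewer than $\ell$ nodes of $\bF_i$ have been removed.
Let $\bS$ be the current set.
If $i$ is intact, then its chain of gates is unbroken and $\bL_i\cap\bS\ne\emptyset$, so $\bF_i\cap\bS$ lies in a single $\bS$-scope.

When $V$ is removed, split its term in $\cost(\pi)$ equally among those $i$ that have $V\in\bF_i$ and were intact just before the removal, if there are any.
Call the removal \emph{shared} if there are at least two such $i$.
Then $\bN_{\bS}[V]$ contains the remaining block nodes of both, so its size is at least $2(s-g-\ell)$.
For large $s$, each participant is charged at least
\[
\frac{(q-1)\,q^{2(s-g-\ell)-1}}{b+1}\ge2u.
\]

Call $i$ \emph{cheap} if it participates in no shared removal and stops being intact through the removal of one of its own gates.
If $i$ is not cheap, then either it is charged at least $2u$, or it alone pays for the first $\ell$ removals from $\bF_i$.
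Those have families of sizes at least $s,s-1,\dots,s-\ell+1$.
In both cases, $i$ is charged at least $(1-q^{-\ell})\frac q{q-1}u$.

Suppose that all vertices of a hyperedge $e$ are cheap.
Let $i\in e$ stop being intact earliest, through the removal of $G_{i,T}$.
The selector $T$ contains some $j\in e\setminus\{i\}$.
Then $G_{i,T}\in\bF_j$, and $j$ was intact just before this removal.
So the removal was shared, a contradiction.
The vertices that are not cheap therefore form a vertex cover.
There are at least $(1-\beta)N$ of them, and \eqref{eq:gap} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Run the supposed algorithm for its polynomial time bound, and reject unless it returns a DAG $\cG$ on $\bX$.
Let $\pi$ be a reversed topological order of $\cG$.
Accept if $\cost(\pi)\le\alpha p$, which can be checked from $\cH$ in polynomial time.
By Lemma~\ref{lem:no}, we never accept when all vertex covers are large.
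When there is a small cover, the promise holds by Lemma~\ref{lem:yes}.
It then suffices to show that a correct output satisfies $\cost(\pi)\le\size(\cG)$.

For (a), answer oracle queries by d-separation in $\cH$.
The inequality follows from Lemma~\ref{lem:order}.

For (b), draw the tables and generate the samples ourselves.
Polynomially many bits of precision suffice to do this with negligible statistical error.
The marginal is almost surely faithful, so a solution to $\alpha$-\LEARN\ is handled as in (a).

To handle approximate outputs, consider observed $U,V$ that are d-connected given $\bZ\subseteq\bX$, with $|\bZ|<2s$.
Their joint law with $\bZ$ depends on only $O(1)$ tables.
By Theorem~\ref{thm:meek}, some minor from Lemma~\ref{lem:D}(iii) is a nonzero polynomial in those tables.
Up to renaming, it comes from a finite list that does not depend on $n$.
Theorem~\ref{thm:remez} and a union bound give a number $\lambda=n^{-O(1)}$ such that, with probability $0.99$, all these triples satisfy $D(U;V\mid\bZ)\ge\lambda$.

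Run the algorithm with $\eps=\lambda/9$, and suppose that it outputs a net $\bbQ$ over $\cG$ with $\tv(\bbP,\bbQ)\le\eps$.
Let $|\Pa_\cG(V)|<2s$, and let $U\in\bS_V$ be outside the family of $V$.
Under $\bbQ$, the variables $U$ and $V$ are independent given $\Pa_\cG(V)$.
So under $\bbP$ we have $D(U;V\mid\Pa_\cG(V))\le8\eps<\lambda$ by Lemma~\ref{lem:D}(ii), and they must be d-separated in $\cH$.
Lemma~\ref{lem:scopes}(ii) now gives $\Pa_\cG(V)\supseteq\bN_{\bS_V}(V)$.
Thus every $V$ has $|\Pa_\cG(V)|\ge\min\{|\bN_{\bS_V}(V)|,2s\}$, as required.
We accept instances with a small cover with probability above $1/2$, so $\NP\subseteq\mathsf{BPP}$.
\end{proof}

\section{Reaching the Threshold With an Independence Oracle}
\label{sec:oracle}

\subsection{A Counting Argument}

Let $\cK$ be the collection of all subsets of $\bX$-scopes.

\begin{lemma}
\label{lem:count}
Each member of $\cK$ lies inside a family of every net that represents a faithful marginal of $\cH$.
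If all families of a DAG $\cG$ on $\bX$ belong to $\cK$, then $\size(\cG)<\frac q{q-1}\,p^*(\cH)$.
\end{lemma}

\begin{proof}
Let $\bF$ be an $\bX$-scope, let $\pi$ be any elimination order, and let $V$ be the first node of $\bF$ to be removed.
By Lemma~\ref{lem:scopes}(iii), $\bF$ is an $\bS_V$-scope, so it lies in the family of $V$ in $\cG_\pi$.
Lemma~\ref{lem:order} gives the first claim.

Give each set $\bA$ the weight $(q-1)^{|\bA|}$.
The subsets of the $\cG$-family of $V$ that contain $V$ have total weight $(q-1)q^{|\Pa_\cG(V)|}$.
No set is counted for two nodes, because $V$ is its last member in a topological order of $\cG$.
The empty set is not counted at all.
So $\size(\cG)$ is less than the total weight of $\cK$.
If $\cG^*$ is an optimal net, the first claim bounds this weight by
\[
\sum_Vq^{|\Pa_{\cG^*}(V)|+1}=\frac q{q-1}\,p^*(\cH).\qedhere
\]
\end{proof}

Call $V\in\bS$ \emph{peelable} if $\bN_{\bS}[V]$ is itself an $\bS$-scope.
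By Lemma~\ref{lem:scopes}(iv), the $\prec$-last node of $\bS$ is peelable.

\begin{lemma}
\label{lem:peel}
If every node is peelable when $\pi$ removes it, then all families of $\cG_\pi$ belong to $\cK$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scopes}(v), after a peelable node is removed, every new scope lies inside an old one.
So all scopes that ever occur belong to $\cK$, and the families of $\cG_\pi$ are among them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{lemma}
\label{lem:recognize}
Let $\bF=\bN_{\bS}[V]$.
Then $V$ is peelable if and only if every two nodes of $\bF$ are d-connected given the rest of $\bF$.
\end{lemma}

\begin{proof}
If $\bF$ is an $\bS$-scope, then it is an $\bF$-scope by Lemma~\ref{lem:scopes}(iii), and part (i) gives the condition.

Conversely, let $W$ be the $\prec$-last node of $\bF$.
Since $\bF$ is a union of $\bS$-scopes, some $\bS$-scope $\bF'\subseteq\bF$ contains $W$.
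By parts (iii) and (iv), $\bF'$ is the only $\bF$-scope containing $W$.
By the condition and part (i), every node of $\bF$ shares an $\bF$-scope with $W$.
Hence $\bF=\bF'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Consider the following algorithm \texttt{Peel}:
\begin{quote}
Start with $\bS=\bX$.
For each $V\in\bS$, let $\bF_V$ consist of $V$ and all $U\in\bS\setminus\{V\}$ that are dependent on $V$ given $\bS\setminus\{U,V\}$.
Choose $V$ such that every two nodes of $\bF_V$ are dependent given the rest of $\bF_V$.
Give $V$ the parents $\bF_V\setminus\{V\}$, remove it from $\bS$, and repeat until $\bS$ is empty.
\end{quote}
By faithfulness and Lemma~\ref{lem:scopes}(i), $\bF_V=\bN_{\bS}[V]$.
By Lemma~\ref{lem:recognize}, the eligible nodes are exactly the peelable ones, so there always is one.
The output is $\cG_\pi$ for an order as in Lemma~\ref{lem:peel}.
Lemmas~\ref{lem:order} and~\ref{lem:count} give the stated properties.
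Each of the $n$ rounds makes $O(n^3)$ queries.
\end{proof}

\section{Approximating Bayes Nets in Polynomial Time}
\label{sec:samples}

\subsection{Learning Stable Distributions}

In this subsection, $\bbP$ is any distribution on $\Sigma^n$, $\prec$ is an order on $\bX$, and $d,K\ge1$.
A \emph{test} is a triple $(U;\bA\mid\bZ)$ of disjoint sets $\{U\},\bA,\bZ$ with $|\bA|,|\bZ|\le d$.

\begin{definition}[Stability]
The distribution $\bbP$ is \emph{$K$-stable} for $\prec$ if
\[
D(U;\bA\mid\bZ)\le K\cdot D(U;\bA\mid\bZ\cup\{W\})
\]
for every test $(U;\bA\mid\bZ\cup\{W\})$ in which $W$ comes after $U$ and all of $\bA\cup\bZ$.
\end{definition}

Stability puts no lower bound on the strength of any dependence.
It says only that conditioning on a later variable does not nearly cancel a dependence among earlier ones.

\begin{theorem}
\label{thm:stable}
Let $\bbP$ be Markov with respect to an unknown DAG $\cG_0$ of in-degree at most $d$, and $K$-stable for an unknown topological order $\prec$ of $\cG_0$.
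Let $\cA$ be a given collection of sets of size at most $d+1$ that is closed under subsets and contains the families of $\cG_0$.
Given $d$, $K$, and samples, one can find in time $(nqK)^{O(d)}\poly(1/\eps,\log(2/\delta))$, with probability at least $1-\delta$, a Bayes net $\bbQ$ with all families in $\cA$ and $\tv(\bbP,\bbQ)\le\eps$.
\end{theorem}

Set
\[
\tau=\frac{(\eps/n)^4}{12q\,(5qK^2)^d},\qquad
\gamma=\sqrt{3q\,(5K^2)^d\,\tau}\le\frac{\eps^2}{2n^2}.
\]
Draw $O((q^{2d+1}+d\log n+\log(1/\delta))/\tau^2)$ samples, and let $\widehat\bbP$ be their empirical distribution.
With probability $1-\delta$, every marginal on at most $2d+1$ variables is estimated within $\tau/4$ in $\ell_1$ distance.
Assume this from now on.
By Lemma~\ref{lem:D}(ii), the empirical value $\widehat D$ of each test is within $\tau$ of $D$.

Consider the following algorithm \texttt{StablePeel}:
\begin{quote}
Start with $\bS=\bX$.
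Search for $V\in\bS$ and $\bB\subseteq\bS\setminus\{V\}$, with $\bB\cup\{V\}\in\cA$, such that:

(T1) $\widehat D(V;\bA\mid\bB)\le2(5K)^d\tau$ for every test $(V;\bA\mid\bB)$ inside $\bS$;

(T2) $\widehat D(U;\bA\mid\bZ)\le K\widehat D(U;\bA\mid\bZ\cup\{V\})+(K+1)\tau$ for every test $(U;\bA\mid\bZ\cup\{V\})$ inside $\bS$ with $V\notin\bZ$.

Give $V$ the parents $\bB$, remove it from $\bS$, and repeat until $\bS$ is empty.
\end{quote}
We write $\Pa_0$ for parents in $\cG_0$.

\begin{lemma}
\label{lem:invariant}
At every stage, for each $Y\in\bS$ and each $\bA\subseteq\bS_{\prec Y}\setminus\Pa_0(Y)$ with $|\bA|\le d$,
\begin{equation}
\label{eq:invariant}
D(Y;\bA\mid\Pa_0(Y)\cap\bS)\le(5K)^{|\Pa_0(Y)\setminus\bS|}\,\tau.
\end{equation}
Moreover, the search in \texttt{StablePeel} always succeeds.
\end{lemma}

\begin{proof}
Initially the left side is $0$ by the Markov property.
Removing $V\notin\Pa_0(Y)$ changes neither side.
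If $V\in\Pa_0(Y)$, then (T2) shows that the new left side is at most $K$ times the old one plus $2(K+1)\tau\le4K\tau$.
Since $K(5K)^j+4K\le(5K)^{j+1}$, the bound is preserved.

Now let $W$ be the $\prec$-last node of $\bS$, and take $\bB=\Pa_0(W)\cap\bS$.
Then $\bB\cup\{W\}\in\cA$.
Condition (T1) follows from \eqref{eq:invariant}, and (T2) follows from stability.
\end{proof}

The algorithm may well choose a node other than the last one.
To show that this is harmless, we use the potential
\[
\Phi(\bS)=\sum_{Y\in\bS}\Ent(Y\mid\Pa_0(Y)\cap\bS).
\]

\begin{lemma}
\label{lem:potential}
If \texttt{StablePeel} removes $V$ from $\bS$ with parents $\bB$, then
\[
\Ent(V\mid\bB)+\Phi(\bS\setminus\{V\})\le\Phi(\bS)+2n\gamma.
\]
\end{lemma}

\begin{proof}
Put $\bS'=\bS\setminus\{V\}$ and $\bPi_Y=\Pa_0(Y)\cap\bS'$.
We first record two estimates.
For $Y\in\bS'$, apply \eqref{eq:invariant} at the stage $\bS'$ with $\bA=\bB_{\prec Y}\setminus\bPi_Y$.
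By Lemma~\ref{lem:D}(i),
\begin{equation}
\label{eq:first}
\MI(Y;\bB_{\prec Y}\mid\bPi_Y)\le\gamma.
\end{equation}
Next, let $Y\succeq V$ and $\bA\subseteq\bS'_{\preceq Y}$ with $|\bA|\le d$.
By (T1), $D(V;\bA\setminus\bB\mid\bB)\le3(5K)^d\tau$.
Drop the members of $\bB$ that come after $Y$, latest first.
Stability applies to each of these at most $d$ steps, at the cost of a factor $K$.
Since $\bA\cap\bB\subseteq\bB_{\preceq Y}$, Lemma~\ref{lem:D}(i) gives
\begin{equation}
\label{eq:second}
\MI(V;\bA\mid\bB_{\preceq Y})\le\gamma.
\end{equation}

By the definition of $\Phi$,
\begin{equation}
\label{eq:difference}
\Phi(\bS')-\Phi(\bS)=-\Ent(V\mid\bPi_V)+\sum_{Y\in\bS':\,V\in\Pa_0(Y)}\MI(Y;V\mid\bPi_Y).
\end{equation}
Each $Y$ in this sum satisfies $Y\succ V$ and $|\{Y\}\cup\bPi_Y|\le d$.
The chain rule gives
\begin{align*}
\MI(Y;V\mid\bPi_Y)
&\le\MI(Y;\bB_{\prec Y}\mid\bPi_Y)+\MI(Y;V\mid\bPi_Y,\bB_{\prec Y})\\
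&\le\gamma+\MI(V;Y,\bPi_Y\mid\bB_{\prec Y})&&\text{by \eqref{eq:first}}\\
&=\gamma+\MI(V;\bB\cap\{Y\}\mid\bB_{\prec Y})+\MI(V;Y,\bPi_Y\mid\bB_{\preceq Y})\\
&\le2\gamma+\MI(V;\bB\cap\{Y\}\mid\bB_{\prec Y})&&\text{by \eqref{eq:second}}.
\end{align*}
The last term vanishes unless $Y\in\bB$.
So the sum in \eqref{eq:difference} is at most
\[
2(n-1)\gamma+\sum_{Y\in\bB:\,Y\succ V}\MI(V;Y\mid\bB_{\prec Y})
=2(n-1)\gamma+\Ent(V\mid\bB_{\prec V})-\Ent(V\mid\bB).
\]
Finally, \eqref{eq:second} with $Y=V$ and $\bA=\bPi_V$ yields
\[
\Ent(V\mid\bB_{\prec V})\le\Ent(V\mid\bB_{\prec V},\bPi_V)+\gamma\le\Ent(V\mid\bPi_V)+\gamma.
\]
Substituting these two bounds into \eqref{eq:difference} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $\cG$ be the DAG produced by \texttt{StablePeel}.
We have $\Phi(\bX)=\Ent(\bX)$ and $\Phi(\emptyset)=0$.
Summing Lemma~\ref{lem:potential} over the rounds gives
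\[
\sum_V\Ent(V\mid\Pa_\cG(V))\le\Ent(\bX)+2n^2\gamma\le\Ent(\bX)+\eps^2.
\]
For a value $v$ of $V$ and a value $b$ of its parents, define
\[
\bbQ(v\mid b)=\frac{\widehat\bbP(v,b)+\tau}{\widehat\bbP(b)+q\tau}\ge\frac{\bbP(v,b)}{\bbP(b)+(q+1)\tau}.
\]
Using $\log(1+x)\le x$, we get $\sum_{v,b}\bbP(v,b)\log\frac{\bbP(v\mid b)}{\bbQ(v\mid b)}\le q^d(q+1)\tau$.
Therefore
\[
\mathrm{KL}(\bbP\,\|\,\bbQ)\le\sum_V\Ent(V\mid\Pa_\cG(V))-\Ent(\bX)+nq^d(q+1)\tau\le2\eps^2,
\]
and Pinsker's inequality gives $\tv(\bbP,\bbQ)\le\eps$.
There are $n^{O(d)}$ tests and candidate pairs $(V,\bB)$, so the running time is as stated.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

We return to marginals of $\cH$.
Let $\cG_0=\cG_\pi$, where $\pi$ removes the nodes of $\bX$ in decreasing $\prec$-order.
By Lemmas~\ref{lem:order} and~\ref{lem:peel}, every marginal of $\cH$ is Markov with respect to $\cG_0$, and the families of $\cG_0$ belong to $\cK$.
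In particular, its in-degree is at most the width of $\cH$.

\begin{lemma}
\label{lem:stability}
Suppose that the tables are independent, and that the table of each observed node is an affine function of a random point of a convex body of dimension at most $k$.
Suppose that this point has density at most $1/\sigma$ with respect to the uniform distribution, and that some point of the body gives a table whose rows are all equal.
Then, with probability at least $1-\delta$, the marginal $\bbP$ is $K$-stable for $\prec$, where
\[
K=q\left(\frac{4k\,(n+1)^{2d+1}}{\sigma\delta}\right)^2.
\]
\end{lemma}

\begin{proof}
Fix a test $(U;\bA\mid\bZ\cup\{W\})$ in which $W$ comes last, and fix all tables except that of $W$.
The joint law of $U$, $\bA$, $\bZ$, and $\Pa(W)$ does not depend on the table of $W$.
We may assume that $D(U;\bA\mid\bZ)>0$.
Let $\xi(u,a,z)$ be the sign of $\bbP(u,a\mid z)-\bbP(u\mid z)\bbP(a\mid z)$, and define
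\[
f=\sum_{z,u,a,w}\xi(u,a,z)\,\bbP(z)\bigl[\bbP(u,a,w\mid z)\,\bbP(w\mid z)-\bbP(u,w\mid z)\,\bbP(a,w\mid z)\bigr].
\]
This is a polynomial of degree at most $2$ in the table of $W$.
The bracket equals
\[
\bbP(w\mid z)^2\bigl[\bbP(u,a\mid z,w)-\bbP(u\mid z,w)\,\bbP(a\mid z,w)\bigr],
\]
so $|f|\le D(U;\bA\mid\bZ\cup\{W\})$.

When all rows of the table equal some $\mu$, the variable $W$ is independent of $(U,\bA,\bZ)$.
At that point,
\[
f=\sum_w\mu(w)^2\,D(U;\bA\mid\bZ)\ge D(U;\bA\mid\bZ)/q.
\]
Hence stability can fail for this test only if $|f|\le(q/K)\sup|f|$.
By Theorem~\ref{thm:remez}, this has probability at most $(4k/\sigma)\sqrt{q/K}$.
A union bound over at most $(n+1)^{2d+1}$ tests finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
The table of $V$ is affine in $\eta_V\in[0,1]$, and its rows are equal at $\eta_V=1$.
Apply Lemma~\ref{lem:stability} with $k=1$, and then Theorem~\ref{thm:stable} with $\cA$ consisting of all sets of size at most $d+1$.
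Use confidence parameter $\delta/2$ in both.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

To control the number of parameters, we learn $\cK$ and use it as the collection $\cA$.
In this subsection, implicit constants depend on $q$ and $r$.

\begin{lemma}
\label{lem:margin}
In the setting of Theorem~\ref{thm:smooth}, there is $\lambda=(\sigma\delta/(2n))^{O(1)}$ for which the following holds with probability at least $1-\delta$.
Whenever $\bF$ is an $\bX$-scope, $U,V\in\bF$ are distinct, and $\bF\subseteq\bZ\subseteq\bX$ with $|\bZ|\le2r$, we have $D(U;V\mid\bZ\setminus\{U,V\})\ge\lambda$.
\end{lemma}

\begin{proof}
A given table entry is below $\rho$ with probability at most $q\rho/\sigma$.
Take $\rho=\sigma\delta/(2nq^{r+1})$.
Then, with probability at least $1-\delta/2$, all entries in the tables of observed nodes are at least $\rho$.

Fix a component $\bC$ with scope $\bF$, and fix $U,V,\bZ$.
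Condition on the tables outside $\bC$, and assume that the observed ones obey this bound.
The tables in $\bC$ involve only $\bF$ and the hidden nodes of $\bC$, and those hidden nodes occur in no other table.
So, for each assignment $z$ to $\bZ$,
\[
\bbP(z)=\kappa(z_{\bF})\,R(z).
\]
Here $\kappa$ is the product of the tables in $\bC$, summed over the hidden nodes of $\bC$.
The factor $R$ is the product of the other tables, summed over the nodes outside $\bC\cup\bZ$.
Bounding the tables of $\bZ\setminus\bC$ below by $\rho$ leaves a sum equal to $1$, so $R(z)\ge\rho^{2r}$.

Consider the DAG on $\bC\cup\Pa(\bC)$ that has only the arcs into $\bC$.
In it, $\bF$ is an $\bF$-scope, so $U$ and $V$ are d-connected given the rest of $\bF$.
By Theorem~\ref{thm:meek}, some tables make them conditionally dependent.
The law of $\bF$ in this DAG is $\kappa$ times a product of single-variable factors.
Hence there are values $u,u',v,v'$ and an assignment $y$ to $\bF\setminus\{U,V\}$ such that
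\[
f_1=\kappa(u,v,y)\,\kappa(u',v',y)\qquad\text{and}\qquad f_2=\kappa(u,v',y)\,\kappa(u',v,y)
\]
differ for some choice of the tables in $\bC$.
They are equal and positive when all rows are uniform, so they are linearly independent functions of these tables.
Only finitely many pairs $(f_1,f_2)$ can arise for given $q$ and $r$.
Thus there is a constant $c>0$ with $\sup|a_1f_1-a_2f_2|\ge c\max\{|a_1|,|a_2|\}$ for all real $a_1,a_2$.

Extend $y$ to $\bZ\setminus\{U,V\}$ arbitrarily.
The corresponding minor of $\bbP$ is $a_1f_1-a_2f_2$, where $a_1,a_2\ge\rho^{4r}$ do not depend on the tables in $\bC$.
It has degree at most $2r$ in at most $rq^r$ free parameters, whose joint density is at most $\sigma^{-r}$ relative to uniform.
By Lemma~\ref{lem:D}(iii) and Theorem~\ref{thm:remez},
\[
\Pr\bigl[D(U;V\mid\bZ\setminus\{U,V\})<c\rho^{4r}t\bigr]\le4rq^r\sigma^{-r}\,t^{1/(2r)}.
\]
Choose $t=(\sigma\delta/(2n))^{O(1)}$ so that the sum over the $O(n^{2r+1})$ choices of $(\bC,U,V,\bZ)$ is at most $\delta/2$, and set $\lambda=c\rho^{4r}t$.
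\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We use confidence parameter $\delta/4$ in each of four steps: Lemma~\ref{lem:margin}, the estimation below, Lemma~\ref{lem:stability}, and Theorem~\ref{thm:stable}.

Estimate every dependence involving at most $2r$ variables to within $\lambda/3$.
Accept a nonempty set $\bF$ of size at most $r$ if $\widehat D(U;V\mid\bZ\setminus\{U,V\})\ge\lambda/2$ for all distinct $U,V\in\bF$ and all $\bZ\supseteq\bF$ with $|\bZ|\le2r$.
Let $\cA$ consist of all subsets of accepted sets.

By Lemma~\ref{lem:margin}, every $\bX$-scope is accepted.
Now let $\bF\notin\cK$ have size at most $r$, and let $W$ be its $\prec$-last node.
The $\cG_0$-family of $W$ belongs to $\cK$, so some $U\in\bF$ lies outside it.
Take $\bZ=\bF\cup\Pa_0(W)$.
The Markov property of $\cG_0$ gives $D(U;W\mid\bZ\setminus\{U,W\})=0$, so $\bF$ is rejected.
Therefore $\cA=\cK$.

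Lemma~\ref{lem:stability}, with $d=r$ and $k\le q^r$, shows that $\bbP$ is $K$-stable for $K=\poly(n,1/\sigma,1/\delta)$.
Theorem~\ref{thm:stable} then returns, in polynomial time, a net $\bbQ$ with $\tv(\bbP,\bbQ)\le\eps$ and all families in $\cK$.
By Lemma~\ref{lem:count}, it has fewer than $\frac q{q-1}\,p^*(\cH)$ parameters.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved the conjecture of \cite{BCGM} for every factor below $q/(q-1)$.
This factor is attainable with an independence oracle for all faithful marginals, and from samples for local DAGs with smoothed tables.
We also showed that random failure rates alone make bounded in-degree Bayes nets properly learnable in polynomial time.

Our sample bounds are polynomial, but they are far above the $\widetilde O(p/\eps^2)$ samples that suffice with unlimited time.
This leaves the following question:
\begin{quote}
In the setting of Theorem~\ref{thm:smooth}, can a polynomial-time learner reach the threshold with a number of samples that is nearly linear in $p^*(\cH)$?
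\end{quote}
It would also be interesting to know whether Theorem~\ref{thm:fail} holds when all variables share a single random failure rate.

\begin{thebibliography}{99}
\small

\bibitem{LMARVEL} S.~Akbari, E.~Mokhtarian, A.~Ghassami, and N.~Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. In \emph{NeurIPS}, 2021.

\bibitem{BCGM} A.~Bhattacharyya, D.~Choo, S.~Gayen, and D.~Myrisiotis. Learnability of parameter-bounded Bayes nets. In \emph{AAAI}, 2025. arXiv:2407.00927.

\bibitem{BGJSV} A.~Bhattacharyya, S.~Gayen, P.~George John, S.~Sen, and N.~V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914.

\bibitem{BGPTV} A.~Bhattacharyya, S.~Gayen, E.~Price, V.~Y.~F. Tan, and N.~V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow and Liu. \emph{SIAM J. Comput.}, 2023.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.}, 1973.

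\bibitem{BCD} J.~Brustle, Y.~Cai, and C.~Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. In \emph{EC}, 2020.

\bibitem{CK} G.~Chandrasekaran and A.~Klivans. Learning juntas under Markov random fields. arXiv preprint, 2025.

\bibitem{CHM} D.~M. Chickering, D.~Heckerman, and C.~Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{JMLR}, 2004.

\bibitem{CM} D.~M. Chickering and C.~Meek. Finding optimal Bayesian networks. In \emph{UAI}, 2002.

\bibitem{CYBC} D.~Choo, J.~Q. Yang, A.~Bhattacharyya, and C.~L. Canonne. Learning bounded-degree polytrees with known skeleton. In \emph{ALT}, 2024.

\bibitem{DP} C.~Daskalakis and Q.~Pan. Sample-optimal and efficient learning of tree Ising models. In \emph{STOC}, 2021.

\bibitem{DGKR} I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.}, 2005.

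\bibitem{MZU} M.~Franquesa Mon\'es, J.~Zhang, and C.~Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

\bibitem{GL} V.~Guruswami and E.~Lee. Inapproximability of $H$-transversal/packing. In \emph{APPROX}, 2015. Full version: arXiv:1506.06302.

\bibitem{HE} Z.~Hu and R.~J. Evans. Faster algorithms for Markov equivalence. In \emph{UAI}, 2020.

\bibitem{KST} A.~T. Kalai, A.~Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In \emph{FOCS}, 2009.

\bibitem{LDLL} S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks}, 1990.

\bibitem{Meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{UAI}, 1995.

\bibitem{MARVEL} E.~Mokhtarian, S.~Akbari, A.~Ghassami, and N.~Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In \emph{KDD Workshop on Causal Discovery}, 2021.

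\bibitem{Pearl} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{Richardson} T.~Richardson. Markov properties for acyclic directed mixed graphs. \emph{Scand. J. Statist.}, 2003.

\bibitem{SHL} M.~Studen\'y, R.~Hemmecke, and S.~Lindner. Characteristic imset: A simple algebraic representative of a Bayesian network structure. In \emph{PGM}, 2010.

\bibitem{TP} J.~Tian and J.~Pearl. On the testable implications of causal models with hidden variables. In \emph{UAI}, 2002.

\bibitem{URBY} C.~Uhler, G.~Raskutti, P.~B\"uhlmann, and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.}, 2013.

\end{thebibliography}

\end{document}
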